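# The Price of Normalizing KNG: Sharp Gradient Norms under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-Norm Gradient Mechanism (KNG) spends half of its privacy budget on its normalizing constant. For the mean this expense is known to be avoidable, and we ask whether it is avoidable for all convex losses. Fix the dimension $d$, take $G$-Lipschitz convex losses, and let the condition number $\kappa$ grow. The worst-case Euclidean gradient norm at the output of KNG is $(4+o(1))Gd\log\kappa/\epsilon$. We construct an $\epsilon$-differentially private mechanism that attains $(1+o(1))Gd\log\kappa/\epsilon$, and show that this constant is optimal. For regression losses the mechanism attains $(2/\sqrt\pi+o(1))G\sqrt d\log\kappa/\epsilon$, within 13% of optimal, while the worst case of KNG remains linear in $d$. The guarantees extend to nonsmooth problems, including the geometric median and quantile regression.

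## 1 Introduction

Many statistical summaries minimize an empirical risk $\ell(\theta;D)$, and releasing them is a central task in *differential privacy* (DP) (Dwork et al., 2006). Reimherr and Awan (2019) proposed KNG, which draws from the density
$$f_D(\theta)\propto\exp\Big\{-\frac{\epsilon}{2\Delta}\|\nabla\ell(\theta;D)\|\Big\},$$
where $\Delta$ is the sensitivity of the gradient. They observed that KNG is objective perturbation (Chaudhuri et al., 2011) with the Jacobian deleted. The deletion makes the normalizing constant depend on the data, and the 2 in the exponent pays for this. Their Remark 4.1 notes that for the mean, where KNG is a location family, the 2 can be dropped.

For other convex losses, is this factor a cost of privacy, or only a cost of KNG? We judge a mechanism by KNG's own criterion, the norm of the gradient at the output. The table gives the worst-case coefficient of $G\log\kappa/\epsilon$, for fixed $d$ as $\kappa\to\infty$.

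| Losses | KNG | This paper | Lower bound |
|---|---|---|---|
| Convex, $G$-Lipschitz | $4d$ | $d$ | $d$ |
| Those of regression form | $4d$ | at most $(2/\sqrt\pi)\sqrt d$ | $\sqrt d$ |

Of the factor 4 in the first row, one 2 comes from the normalizing constant and the other from $\Delta=2G$. Neither is necessary. The second row shows that the diameter of the set of possible gradients can even give the wrong power of $d$. Our bound uses the Gaussian width of the gradients of a *single* record.

Earlier work gives rates up to constant or logarithmic factors. Asi and Duchi (2020) relate KNG to the inverse sensitivity mechanism, which Haghifam et al. (2024) apply to the geometric median. Lowy et al. (2024) use a gradient-norm score to find stationary points under pure DP. All three use the exponential mechanism, and pay for its normalizing constant. Arora et al. (2023) study stationary points of convex and generalized linear losses under approximate DP. Objective perturbation avoids the logarithm, but requires regularization that is large relative to the curvature of one record. The factor 2 can be dropped for scores that are monotone in the data (see Dong et al., 2020), but gradient norms are not monotone. To our knowledge, neither the sharp constant for general convex losses nor the coefficient $\sqrt d$ has appeared before.

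Our mechanism rests on a dichotomy. If the objective bends sharply in every direction at its minimizer, then the minimizer can be located without normalizing, because a convex function has few such corners. Otherwise there is a nearby region where the gradient is small and nearly constant in some directions, and we can pass to a slice of lower dimension.

Several ingredients are borrowed. Choosing a scale and then a cell of a shifted grid follows Beimel et al. (2013). Scoring by the distance to an unstable database follows Dwork and Lei (2009) and Thakurta and Smith (2013). Our count of corners is a finite-scale version of estimates by Alberti et al. (1992), and the lower bound is a packing argument (Hardt and Talwar, 2010).

Section 2 fixes the setting. Section 3 presents the mechanism, its guarantees, and the lower bounds. Section 4 treats two examples, and Section 5 discusses what remains open. Proofs follow the references.

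## 2 Differential Privacy Background

A database is a finite multiset of records. Two databases are *adjacent* if they differ by adding, deleting, or replacing one record, and the *distance* between databases is the least number of such steps. Our mechanism protects all three operations, while the lower bounds use only replacements.

**Definition 2.1** (Dwork et al., 2006). A mechanism $\tilde\theta$ is $\epsilon$-DP if $P_D(\tilde\theta\in A)\le e^\epsilon P_{D'}(\tilde\theta\in A)$ for all measurable $A$ and adjacent $D,D'$.

**Proposition 2.2** (Exponential Mechanism: McSherry and Talwar, 2007). *Suppose $M$ candidates have scores of sensitivity $\Delta$. Draw one with probability proportional to $\exp\{-\eta^{-1}\log(M/\gamma)\cdot\mathrm{score}\}$. This is $2\Delta\eta^{-1}\log(M/\gamma)$-DP. With probability at least $1-\gamma$, the chosen score exceeds the minimum by less than $\eta$.*

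All norms are Euclidean, $B(z,r)$ is a closed ball, and $P_V$ is orthogonal projection onto $V$. The objective is
$$\ell(\theta;D)=\ell_0(\theta)+\sum_{x\in D}\phi(\theta;x),$$
where $\ell_0$ and $\phi(\cdot;x)$ are finite convex functions on $\mathbb R^d$, and $\phi(\cdot;x)$ is $G$-Lipschitz. The *slope* of a convex function at a point is the least norm of a subgradient there.

Let $Z_x$ be the closed convex hull of all subgradients of $\phi(\cdot;x)$. Its *Gaussian width* is $\mathbb E\sup_{g\in Z_x}\langle g,\xi\rangle$, with $\xi$ standard normal. Let $\omega$ bound these widths, where for convenience we take $\omega\ge G/3$, and put
$$\mu=\min\{Gd,\ \omega\sqrt{2d}\}.$$
A loss has *regression form* if, for each record, it depends on $\theta$ through one linear function. Then $Z_x$ is a segment, and we may take $\omega=G\sqrt{2/\pi}$.

In this setting KNG has density proportional to $e^{-c\|\nabla\ell\|}$ with $c=\epsilon/(4G)$. Suppose $\ell$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient, and let $\kappa=\beta/\alpha$. As in Awan and Rao (2023), compare $\|\nabla\ell(\theta)\|$ with $\alpha\|\theta-\hat\theta\|$ and $\beta\|\theta-\hat\theta\|$, where $\hat\theta$ is the minimizer. This gives
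$$P(\|\nabla\ell(\tilde\theta)\|>t)\le(\kappa/\delta)^de^{-(1-\delta)ct}\qquad(0<\delta<1).$$
So KNG attains $(4+o(1))Gd\log\kappa/\epsilon$.

**Remark 2.3.** One cannot simply increase $c$. For the median on $[0,1]$, put $n-1$ records at a point $h$ and move the last record from 0 to 1. As $h\to0$, the ratio of the two KNG densities on $(0,h)$ tends to $e^{4c}$.

## 3 The Slicing Mechanism

Throughout, $C_1,C_2,\dots$ and the constants in $O(\cdot)$ depend only on $d$. The mechanism has an accuracy parameter $\eta\le\eta_0(d)$, a failure parameter $\gamma$, a resolution $\rho$, and a normalization $T$.

Each round works on an affine subspace $E$ of dimension $m$, identified with $\mathbb R^m$. Let $f$ be the restriction of $\ell(\cdot;D)/(GT)$ to $E$. Its approximate subdifferential is
$$\partial_rf(y)=\{g: f(y')\ge f(y)+\langle g,y'-y\rangle-r\ \text{ for all }y'\in E\}.$$

**Definition 3.1.** For $1\le k\le m$, a point $y$ is *$k$-flat at scale $r$* if $\partial_rf(y)\cap B(0,5d)$ contains no $(m-k+1)$-dimensional ball of radius $\eta$.

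Informally, $f$ is then nearly linear in $k$ directions. Let $\tau_k(y,r)$ be the distance from $D$ to the nearest database for which $y$ is $k$-flat at scale $r$, or $\infty$ if there is none. Define
$$\iota(y,r)=\inf_{y'\ne y}\frac{f(y')-f(y)+r}{\|y'-y\|},\qquad
\sigma(y,r)=\max\Big\{8\eta-\frac{\iota(y,r)}2,\ \max_{1\le k\le m}\Big(k-\frac{\tau_k(y,r)}T\Big)\Big\}.$$
The score $\sigma$ has sensitivity $1/T$. It is small when $y$ is near a minimizer and, for every $k$, flattening $k$ directions takes at least about $kT$ changes to the data.

The target slope in dimension $m$ is $\mu_m=m$ if $\mu=Gd$, and $\mu_m=(\omega/G)\sqrt{2m}$ otherwise. In both cases
$$\mu_d=\mu/G\le d,\qquad \mu_k^2+\mu_{m-k}^2\le\mu_m^2.\tag{1}$$
Below, "select" refers to Proposition 2.2, $\Psi(v)=1/(1+e^{-v})$, $W=3\lceil d/\gamma\rceil/\eta$, and $\zeta=(2d+3)\eta$.

**Algorithm 1: Slice$(E,z,R,t)$.**

INPUT: a subspace $E$, a center $z\in E$, a radius $R$, and a slope level $t$. If $m=0$, return $z$. Otherwise put $r_j=2^{-j}R$ and $B_j=B(z,2(R-r_j)/\eta)$. Let $J\ge1$ be least with $\sqrt d\,Wr_J\le\rho$.

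1. *Choose a scale.* Let $S_j=\inf_{y\in B_j}\sigma(y,r_j)$ for $1\le j\le J$, with $S_0=-\infty$ and $S_{J+1}=\infty$. Select $j\in\{0,\dots,J\}$ with score $\max\{S_j-\eta,\ \eta-S_{j+1}\}$. Put $r=r_j$.

2. *Locate a corner.* If $j=0$, put $Q=B(z,3R)$ and go to Step 3. Otherwise partition $E$ into cubes of side $Wr$, shifted by $(3ir/\eta)(1,\dots,1)$ with $i$ uniform on $\{1,\dots,\lceil d/\gamma\rceil\}$. The *core* of a cube consists of its points more than $r/\eta$ from its complement. For each cube $Q$ whose core meets $B_j$, let $\sigma(Q)$ be the infimum of $\sigma(\cdot,r)$ over that intersection. Draw $Q$ with probability
$$(1-\gamma)\,\Psi\big(a(4\eta-\sigma(Q))\big),\qquad a=\frac{j\log2}{1-4\eta}+\frac{C_1}\eta\log\frac1{\eta\gamma}.$$
With the remaining probability, stop and return $z$. If a cube is drawn and $j=J$, return its center.

3. *Choose a slice.* Put $s=\eta^{C_2}r$ and $R'=\eta s/6$. Consider triples $(z',b,V)$ where
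   - $z'$ lies in an $\eta R'$-net of $Q\cap B(z,2R/\eta)$;
   - $b$ lies in an $\eta$-net of $B(0,d+1)$ that contains 0;
   - $V$ lies in an $\eta$-net, for the operator norm of $P_V$, of the linear subspaces of dimension less than $m$;
   - $\|b\|^2+\mu_{\dim V}^2\le t^2+\mu_m^2+C_3\eta$.

   Select a triple with score
$$\max\Big\{\inf_{y\in B(z',\eta R'),\ g\in\partial f(y)}\|g-b\|,\ \ \sup_{y\in B(z',s/2),\ g\in\partial f(y)}\frac{\|P_{V^\perp}(g-b)\|}{1+\|g-b\|}\Big\}.\tag{2}$$

OUTPUT: Slice$(z'+V,\ z',\ R',\ \|P_Vb\|+3\zeta)$.

Step 2 uses nearly all of the privacy budget, and it involves no normalization. Convexity guarantees that its probabilities sum to at most one.

**Theorem 3.2** (Privacy and Utility). *Let $R>\rho>0$, $\epsilon>0$, and $\gamma\in(0,1/2)$. Put $L=\log(R/\rho)$ and $L_1=\log((2+L)/\gamma)$. With suitable parameters, Slice$(\mathbb R^d,0,R,0)$ is $\epsilon$-DP. If $\ell(\cdot;D)$ has a minimizer in $B(0,R)$, then with probability at least $1-\gamma$ the output is within $\rho$ of a point where $\ell(\cdot;D)$ has slope at most*
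$$\frac1\epsilon\Big[\mu L+O\big(G\sqrt{LL_1}+GL_1\big)\Big].\tag{3}$$

### 3.1 Asymptotic Properties

For smooth, strongly convex objectives, neither $R$ nor $\rho$ is needed.

**Corollary 3.3.** *Let $\ell_0$ be $\alpha$-strongly convex, and let $\beta=\kappa\alpha$ with $\kappa\ge1$. There is an $\epsilon$-DP mechanism with the following property. Whenever $\nabla\ell(\cdot;D)$ is $\beta$-Lipschitz, with probability at least $1-\gamma$ the norm $\|\nabla\ell(\tilde\theta;D)\|$ is at most (3) with $L=\log\kappa$.*

One family of problems gives all of the lower bounds in the table. Let $d=pq$, and split $\theta$ into blocks $\theta_1,\dots,\theta_p\in\mathbb R^q$. A record $(j,x)$, with $x\in\mathbb R^q$, has loss $G\,H(\|\theta_j-x\|)$, where $H$ is the Huber function with $H'(v)=\min\{v/h,1\}$. Let $\ell_0=\alpha\|\theta\|^2/2$. Call a database *balanced* if it has $s$ records in each block. With $h=sG/(\alpha(\kappa-1))$, balanced databases have $\kappa\alpha$-Lipschitz gradients. The case $q=d$ is a smoothed geometric median, and $q=1$ is Huber regression.

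**Theorem 3.4** (Lower Bounds). *Fix $d,q,G,\alpha,\epsilon$ and $\delta\in(0,1)$, and let $\kappa\to\infty$. Each statement holds for a suitable $s=s(\kappa)$.*

*(a) For every $\epsilon$-DP mechanism there is a balanced database on which, with probability tending to one,*
$$\|\nabla\ell(\tilde\theta)\|\ge((1-\delta)^2-o(1))\,G\sqrt{dq}\,\log\kappa/\epsilon.$$

*(b) There is a balanced database on which KNG has, with probability tending to one,*
$$\|\nabla\ell(\tilde\theta)\|\ge(4(1-\delta)-o(1))\,Gd\log\kappa/\epsilon.$$

Taking $q=d$ shows that the coefficient $Gd$ is exact. For general $q$ we may take $\omega\le G\sqrt q$, so the coefficient $\omega\sqrt{2d}$ is within $\sqrt2$ of optimal throughout the family. For $q=1$ the ratio is at most $2/\sqrt\pi<1.13$.

## 4 Examples

In this section $d$ and $\gamma$ are fixed and $L\to\infty$, as happens when $\rho$ is an inverse power of the sample size $n$.

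### 4.1 Geometric Median

Let $\ell(\theta;D)=\sum_{i=1}^n\|\theta-x_i\|$ with all $x_i\in B(0,R)$. Theorem 3.2 puts $\tilde\theta$ within $\rho$ of a point $y$ of slope at most $t=(1+o(1))dL/\epsilon$. We have $\ell(y)-\ell(\hat\theta)\le t\|y-\hat\theta\|$ and $n\|y-\hat\theta\|\le\ell(y)+\ell(\hat\theta)$. So for $n>t$,
$$\ell(\tilde\theta)\le\frac{n+t}{n-t}\,\ell(\hat\theta)+n\rho.$$

Haghifam et al. (2024) obtain a guarantee of this form with $n$ of order $dL/\epsilon$. The exact threshold is $dL/\epsilon$. Indeed, when all records coincide, any finite multiplicative factor forces $\tilde\theta$ to be within $\rho$ of them. There are at least $(R/3\rho)^d$ locations at mutual distance at least $3\rho$, so one of them has success probability at most $3^de^{\epsilon n-dL}$.

### 4.2 Quantile Regression

Consider the check loss at level $\tau$, with covariates of norm at most $C_X$. Here $G=\max\{\tau,1-\tau\}C_X$, and each $Z_x$ is a segment of length at most $C_X$. Thus $\omega=C_X/\sqrt{2\pi}$ is valid. If a regression quantile lies in $B(0,R)$, Theorem 3.2 gives slope at most
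$$(1+o(1))\,C_X\sqrt{d/\pi}\ L/\epsilon.$$
No further condition on the design or the responses is required.

For $\tau=1/2$, the constant $1/\sqrt\pi\approx0.564$ cannot be lowered below $1/2$. This follows from the proof of Theorem 3.4(a), using covariates $C_Xe_j$ and coefficients on a $3\rho$-grid in $[-R/\sqrt d,R/\sqrt d]$.

## 5 Conclusions

For convex losses, the cost of KNG's normalizing constant can be removed to leading order, and for regression the gain grows with the dimension.

These results concern the worst case over databases, and they improve on KNG only when $L$ is large relative to $d$. The slicing mechanism uses nets and distances between databases, and we do not claim that it is computationally efficient. The exact coefficient for regression remains open between $\sqrt d$ and $(2/\sqrt\pi)\sqrt d$. Our proof uses orthogonality, so the sharp constant for a general $K$-norm is also open.

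## References

Alberti, G., Ambrosio, L., and Cannarsa, P. (1992). On the singularities of convex functions. *Manuscripta Mathematica*.

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.

Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.

Awan, J. and Rao, V. (2023). Privacy-aware rejection sampling. *JMLR*.

Beimel, A., Nissim, K., and Stemmer, U. (2013). Private learning and sanitization: Pure vs. approximate differential privacy. *APPROX-RANDOM*.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*.

Dong, J., Durfee, D., and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.

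Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Haghifam, M., Steinke, T., and Ullman, J. (2024). Private geometric median. arXiv:2406.07407.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Hiriart-Urruty, J.-B. and Lemaréchal, C. (1993). *Convex Analysis and Minimization Algorithms I, II*. Springer.

Lowy, A., Ullman, J., and Wright, S. (2024). How to make the gradients small privately. *ICML*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Reimherr, M. and Awan, J. (2019). KNG: The K-norm gradient mechanism. *NeurIPS*.

Thakurta, A. and Smith, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the lasso. *COLT*.

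## 6 Proofs

We use these facts about finite convex functions (Hiriart-Urruty and Lemaréchal, 1993). Subgradients are monotone. The subgradients of a restriction to an affine subspace are the projections of the original subgradients. The set $\partial_rf(y)$ lies in the closed convex hull of all subgradients of $f$, and
$$\partial_rf_1(y)+\partial f_2(y)\subset\partial_r(f_1+f_2)(y)\subset\partial_rf_1(y)+\partial_rf_2(y).\tag{4}$$

The *$\Lambda$-envelope* $\bar f$ is the supremum of the affine minorants of $f$ with slope at most $\Lambda$, when these exist. It is convex and $\Lambda$-Lipschitz, and $\partial_rf(y)\cap B(0,\Lambda)\subset\partial_r\bar f(y)$. The conjugates of $f$ and $\bar f$ agree on $B(0,\Lambda)$. Hence $g\in\partial\bar f(y)$ and $\|g\|<\Lambda$ imply $g\in\partial f(y)$.

By John's theorem, a compact convex set of dimension at most $d$ contains an ellipsoid whose $d$-fold dilation contains the set. Therefore:

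**(F)** If $y$ is $k$-flat at scale $r$, then $\partial_rf(y)\cap B(0,5d)$ lies within $d\eta$ of an affine subspace of dimension $m-k$.

### 6.1 Privacy

**Lemma 6.1.** *Let $N\ge1$. In a ball of radius $Nr$, the points that are not $k$-flat at scale $r$ can be covered by $\eta^{-O(1)}N^{k-1}$ balls of radius $r$.*

*Proof.* Let $y$ be such a point, and let $\bar f$ be the $5d$-envelope. Then $\partial_r\bar f(y)$ contains a ball of radius $\eta$ and dimension $m-k+1$, with some center $g_y$. By the Cauchy–Binet formula, its projection onto some set $I$ of $m-k+1$ coordinates contains the ball of radius $\eta'=2^{-d}\eta$ about $(g_y)_I$. We treat each of the at most $2^d$ choices of $I$ separately. Put
$$A_y=B((g_y)_I,\eta'/2)\times B(y_{I^c},r).$$

If $\|y'-y\|\le r$, then $\partial_r\bar f(y)\subset\partial_{11dr}\bar f(y')$. So for $(p,w)\in A_y$, the function $v\mapsto\bar f(v,w)-\langle p,v\rangle$ exceeds its value at $y_I$ by at least $\eta'\|v-y_I\|/2-11dr$. Its minimizers therefore exist and lie within $O(r/\eta)$ of $y_I$.

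This function depends only on $(p,w)$. Hence $A_y$ and $A_{\tilde y}$ are disjoint once $\|y-\tilde y\|$ exceeds a constant multiple of $r/\eta$. Each $A_y$ has volume at least $\eta^{O(1)}r^{k-1}$, and all of them lie in a set of volume $O((Nr)^{k-1})$. A maximal separated set thus gives a cover by $\eta^{-O(1)}N^{k-1}$ balls of radius $O(r/\eta)$. Each is covered by $\eta^{-O(1)}$ balls of radius $r$. ∎

If $\sigma(y,r)<7\eta$, then $\iota(y,r)>2\eta$, so $f(y')\ge f(y)-r+2\eta\|y'-y\|$. This gives:

**(M)** If $\sigma(y,r)<7\eta$, then $f$ has a minimizer, and every minimizer is within $r/(2\eta)$ of $y$.

**Lemma 6.2.** *For $C_1$ large enough, Step 2 is well defined and $(a/T)$-DP.*

*Proof.* Fix the shift. Write $p_Q=\Psi(a(4\eta-\sigma(Q)))$ and $N=2^j$. By (M), a cube with $\sigma(Q)<7\eta$ contains all minimizers, so there is at most one. Call it $Q_0$, or choose $Q_0$ arbitrarily if there is none.

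A cube with $\sigma(Q)<k$ contains a point of $B_j$ with $\tau_k>0$, which is not $k$-flat for $D$ itself. By Lemma 6.1 there are at most $MN^{k-1}$ such cubes, where $M=\eta^{-O(1)}$. There are at most $MN^m$ cubes in all. Group the cubes by score into $[7\eta,1),[1,2),\dots,[m,\infty)$. Since $\Psi(v)\le e^v$,
$$\pi:=\sum_{Q\ne Q_0}p_Q\le Me^{-3\eta a}+M\sum_{k=1}^mN^ke^{-a(k-4\eta)}\le\gamma/2.$$
The last inequality uses $k-4\eta\ge k(1-4\eta)$ and the definition of $a$. The probabilities therefore sum to at most $(1-\gamma)(1+\gamma/2)<1$.

Put $\lambda=e^{a/T}$. Both $\log\Psi$ and $\log(1-\Psi)$ are 1-Lipschitz. So on passing to an adjacent database, each $p_Q$ and each $1-p_Q$ changes by a factor of at most $\lambda$.

It remains to check the stopping probability, which is $P=\gamma+(1-\gamma)(1-p_{Q_0}-\pi)$. For the adjacent database it is at most
$$\gamma+(1-\gamma)\big(\lambda(1-p_{Q_0})-\pi/\lambda\big)\le\lambda P-(\lambda-1)(\gamma-2\pi)\le\lambda P.\qquad∎$$

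*Proof of privacy in Theorem 3.2.* There are at most $d$ rounds. In a round with radius $R$ we have $r\ge\min\{R/2,\rho/(2\sqrt dW)\}$, and the next radius is $\eta^{C_2+1}r/6\le r$. Thus all scales are at least $(\eta\gamma)^{O(1)}\rho$. By telescoping, the sum of $j\log2$ over all rounds is at most $L+O(\log(1/(\eta\gamma)))$.

Step 1 has $O(L+\log(1/(\eta\gamma)))$ candidates and sensitivity $1/T$. Step 3 has $(\eta\gamma)^{-O(1)}$ candidates. Its sensitivity is $2/T$, because adjacent subdifferentials are within Hausdorff distance $2/T$ and both expressions in (2) are 1-Lipschitz in $g$.

Multiply the conditional probabilities along any sequence of outcomes. The privacy loss is at most
$$\frac1T\Big[\frac L{1-4\eta}+\frac{C_4}\eta\log\frac{2+L}{\eta\gamma}\Big].$$
Choose $T$ to make this equal to $\epsilon$, and take $\eta=\min\{\eta_0,\sqrt{L_1/L}\}$. Then
$$\epsilon T=L+O(\sqrt{LL_1}+L_1).\tag{5}$$
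∎

### 6.2 Utility

Call a set *$k$-spread at scale $r$* if, for every $\nu\in(0,1]$, covering it requires at least $\eta^{O(1)}\nu^{-k}$ balls of radius $\nu r$. This exponent is one larger than in Lemma 6.1, so a $k$-spread set must contain $k$-flat points at a finer scale.

**Lemma 6.3.** *Let $g_0\in\partial f(y_0)$, and suppose $f-\langle v,\cdot\rangle$ has no global minimizer in $B(y_0,r)$. If $g_0=0$ or $v=0$, the points of $B(y_0,r)$ with slope at most $\|g_0+v\|$ are 1-spread at scale $r$.*

*Proof.* For $0<r'\le r$, let $y$ minimize $f-\langle v,\cdot\rangle$ over $B(y_0,r')$. Then $\|y-y_0\|=r'$, and $v-g$ is a positive multiple of $y-y_0$ for some $g\in\partial f(y)$. Monotonicity gives $\langle g-g_0,v-g\rangle\ge0$, so $\|g\|^2\le\langle g,g_0+v\rangle$. The set thus has a point at every distance in $(0,r]$ from $y_0$. ∎

The next lemma determines the constants in the theorem.

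**Lemma 6.4.** *Suppose $y^*$ minimizes $f$ and $\sigma(y^*,r)>0$. For some $k\in\{1,\dots,m\}$, the points of $B(y^*,r)$ with squared slope at most $\mu_k^2+O(\eta)$ are $k$-spread at scale $r$.*

*Proof.* Assume $y^*=0$ and $f(0)=0$.

Suppose first that $\iota(0,r)<16\eta$. Then $f(y')+r<16\eta\|y'\|$ for some $y'$. For $v=16\eta y'/\|y'\|$, the function $f-\langle v,\cdot\rangle$ is below $-r$ at $y'$ and at least $-r$ on $B(0,r)$. Lemma 6.3 gives the result with $k=1$.

Otherwise $\tau_k(0,r)<kT$ for some $k$. Write $f=f_0+\psi$, where 0 is $k$-flat for $f_0+\psi'$, and each of $\psi,\psi'$ is a sum of fewer than $kT$ normalized losses. The subgradients of $\psi$ lie in a closed convex set $Z\subset B(0,k)$ of Gaussian width at most $k\omega/G$.

Fix $g'\in\partial\psi'(0)$, so that $\|g'\|\le k$. By (4),
$$\partial_rf(0)\cap B(0,3d)\subset\big[\partial_r(f_0+\psi')(0)\cap B(0,5d)\big]-g'+Z.$$
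Apply (F) to the bracketed set, and let $U$ be the $k$-dimensional orthogonal complement of the resulting subspace. Put $Y=P_U(\partial_rf(0)\cap B(0,3d))$. This set is compact and convex, and contains 0. For some $c\in U$,
$$Y\subset B(c,k+d\eta),\qquad\text{and $Y$ has Gaussian width at most }k(\omega/G+d\eta).\tag{6}$$

*Reduction to $U$.* Let $\bar f$ be the $3d$-envelope, so that $0\le\bar f\le f$. For $u\in U$ define
$$h(u)=\min_{v\in U^\perp}\{\bar f(u+v)+\eta\|v\|\}.$$
Then $h$ is convex and $h\ge h(0)=0$.

Let $\|u\|\le\bar r:=\eta r/(12d^2)$ and $p\in\partial h(u)$, and let $y=u+v$ attain the minimum. From $\eta\|v\|\le\bar f(u)\le3d\|u\|$ we get $\|y\|\le r/(3d)$. Optimality gives $g\in\partial\bar f(y)$ with $P_Ug=p$ and $\|g-p\|\le\eta$. For all $y'$,
$$f(y')\ge\bar f(y)+\langle g,y'-y\rangle\ge\langle g,y'\rangle-r.$$
So $g\in\partial_rf(0)$, and hence $p\in Y$. If also $\|p\|\le d+1$, then $\|g\|<3d$, so $g\in\partial f(y)$.

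Projection does not increase covering numbers. It therefore suffices to find, for some $k'\ge1$, a $k'$-spread subset of $U\cap B(0,\bar r)$ on which $h$ has squared slope at most $\mu_{k'}^2+O(\eta)$.

*Case $\mu_m=m$.* Choose a unit vector $e\in U$ with $c=-\|c\|e$. Let $u\in U\cap B(\bar re/2,\eta\bar r/2)$ and $p\in\partial h(u)$. Monotonicity gives $\langle p,u\rangle\ge0$, so $\langle p,c\rangle\le\eta\|c\|\|p\|$. By (6),
$$\|p\|^2=\|p-c\|^2+2\langle p,c\rangle-\|c\|^2\le(k+d\eta)^2+\eta^2\|p\|^2.$$
Thus $\|p\|^2\le k^2+O(\eta)$ on this $k$-dimensional ball, which is $k$-spread.

*Case $\mu_m=(\omega/G)\sqrt{2m}$.* Put $\chi=\sqrt2(\omega/G+d\eta)/(1-5\eta)$. Then $1/3\le\chi=O(1)$, and $\chi^2k'=\mu_{k'}^2+O(\eta)$ for $k'\le k$. Let $s_0=\eta^2\bar r$, and let $h^*\ge0$ be the conjugate of $h$. For $z\in U$ define
$$\Phi(z)=\max_{p\in Y}\{\langle p,z\rangle-\|p\|^2/2-h^*(p)/s_0\}.$$
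The maximizer $p(z)=\nabla\Phi(z)$ is 1-Lipschitz, with $p(0)=0$. Almost everywhere, $\nabla p$ is symmetric with eigenvalues in $[0,1]$.

Put $u(z)=s_0(z-p(z))$, so that $\|u(z)\|\le s_0\|z\|$. By optimality, $p(z)$ maximizes $\langle\cdot,u(z)\rangle-h^*$ over $Y$. If $\|z\|<\eta^{-2}$, the unconstrained maximizers $\partial h(u(z))$ lie in $Y$, and so $p(z)\in\partial h(u(z))$.

Now take $z=\lambda\xi$ with $\xi$ standard normal on $U$, and let $F(\lambda)=\mathbb E\Phi(z)$. By (6), $0\le F(\lambda)\le(1-5\eta)\chi k\lambda/\sqrt2$. Gaussian integration by parts and $h^*\ge0$ give
$$\lambda F'=\mathbb E\langle p,z\rangle=\lambda^2\,\mathbb E\operatorname{tr}\nabla p,\qquad\mathbb E\|p\|^2\le2\lambda F'-2F.$$
We claim that some $\lambda\in[\eta\chi,\chi/\eta]$ satisfies
$$\mathbb E\big[\chi^2\operatorname{tr}(I-\nabla p)-\|p\|^2\big]>2\eta\chi^2k.\tag{7}$$
If not, then $(2\lambda+\chi^2/\lambda)F'\ge2F+(1-2\eta)\chi^2k$ on this interval. This says that
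$$\frac{2F(\lambda)+(1-2\eta)\chi^2k}{\sqrt{2\lambda^2+\chi^2}}$$
is nondecreasing there. But this ratio is at least $(1-3\eta)\chi k$ at the left endpoint and at most $(1-4\eta)\chi k$ at the right, a contradiction.

Fix such a $\lambda$. Let $n(z)$ count the eigenvalues of $I-\nabla p(z)$ that are at least $\eta$. The trace is at most $n+\eta k$, so (7) gives $\mathbb E[\chi^2n-\|p\|^2]>\eta\chi^2k$. Hence $\|p\|^2<\chi^2n$ with probability greater than $\eta$, and on this event $n\ge1$.

Markov's inequality gives $P(\|z\|\ge\eta^{-2})\le\eta/2$, and the density of $z$ is at most $\lambda^{-k}$. So there are $k'\in\{1,\dots,k\}$ and a set $A$ of volume at least $\eta^{O(1)}$ on which
$$n=k',\qquad\|p\|^2<\chi^2k',\qquad\|z\|<\eta^{-2}.$$

For $\nu\in(0,1]$, the Lipschitz map $z\mapsto z-(1-\nu)p(z)=u(z)/s_0+\nu p(z)$ is injective. On $A$ its Jacobian is at least $\eta^{k'}\nu^{k-k'}$. If $M$ balls of radius $\nu s_0$ cover $u(A)$, then $M$ balls of radius $4d\nu$ cover the image of $A$. Comparing volumes gives $M\ge\eta^{O(1)}\nu^{-k'}$. Since $s_0\ge\eta^{O(1)}r$, the set $u(A)$ is $k'$-spread at scale $r$. ∎

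*Proof of utility in Theorem 3.2.* Each round raises $t^2+\mu_m^2$ by at most $O(\eta)$, so this quantity stays below $d^2+1$. We prove the following by induction on $m$.

> Suppose $B(z,R)$ contains a point $y_0$ of slope at most $t$. With probability at least $1-5m\gamma$, the output is within $\rho$ of a point of $B(z,3R/\eta)$ with squared slope at most $t^2+\mu_m^2+O(\eta)$.

The case $m=0$ is trivial. In Step 1, the largest $j$ with $S_j\le\eta$ has score at most 0. So with probability at least $1-\gamma$, the selected $j$ has $S_j<2\eta$ and $S_{j+1}>0$.

Suppose $j\ge1$. Fix $y\in B_j$ with $\sigma(y,r)<2\eta$. Each coordinate of $y$ is within $r/\eta$ of a grid hyperplane for at most one shift. So $y$ lies in a core with probability at least $1-\gamma$. Its cube $Q$ is then drawn with probability at least $(1-\gamma)\Psi(2\eta a)\ge1-2\gamma$. By (M), there is a minimizer $y^*\in B_{j+1}$ with $B(y^*,r/2)\subset Q\cap B(z,2R/\eta)$. If $j=J$, the output is within $\rho$ of $y^*$ and we are done. If $j<J$, then $\sigma(y^*,r/2)>0$ and Lemma 6.4 applies.

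Suppose $j=0$. If $f$ has a minimizer in $B(z,2R)\subset B_1$, Lemma 6.4 applies again. Otherwise Lemma 6.3 applies at $y_0$ with $v=0$.

In every remaining case, for some $k\ge1$ we have a set that is $k$-spread at scale $r/2$, with squared slopes at most $t^2+\mu_k^2+O(\eta)$. It lies in a ball of radius $r/2$ inside $Q\cap B(z,2R/\eta)$. For $C_2$ large enough, Lemma 6.1 shows that it contains a point $\bar y$ that is $k$-flat at scale $s$.

*A good triple exists.* Let $b_0$ be the least-norm subgradient at $\bar y$. By (F), $\partial_sf(\bar y)\cap B(0,5d)$ lies within $2d\eta$ of $b_0+V_0$, for a linear subspace $V_0$ of dimension $m-k$.

Let $y\in B(\bar y,s)$ and $g\in\partial f(y)$. The two subgradient inequalities give $g\in\partial_{s\|g-b_0\|}f(\bar y)$. Averaging with $b_0$ gives
$$b_0+\frac{g-b_0}{1+\|g-b_0\|}\in\partial_sf(\bar y)\cap B(0,5d).$$
Thus $\|P_{V_0^\perp}(g-b_0)\|\le2d\eta(1+\|g-b_0\|)$.

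Round $(\bar y,b_0,V_0)$ to the nets. By (1), the result is a candidate for $C_3$ large enough, and its score (2) is at most $(2d+2)\eta$. With probability at least $1-\gamma$, the selected triple therefore has score less than $\zeta$. In particular,
$$\|P_{V^\perp}(g-b)\|\le\zeta(1+\|g-b\|)\quad\text{for all }y\in B(z',s/2),\ g\in\partial f(y).\tag{8}$$

*The slice satisfies the induction hypothesis.* By (2), there are $y_1\in B(z',\eta R')$ and $g_1\in\partial f(y_1)$ with $\|g_1-b\|\le\zeta$. Let $y_2$ minimize $f-\langle g_1,\cdot\rangle$ over $(z'+V)\cap B(z',R')$. By optimality, some $g_2\in\partial f(y_2)$ satisfies
$$\langle g_2-g_1,y_2-z'\rangle=-R'\|P_V(g_2-g_1)\|.$$
Since $\langle g_2-g_1,y_2-y_1\rangle\ge0$, it follows that $\|P_V(g_2-g_1)\|\le\eta\|g_2-g_1\|$.

Write $e=\|g_2-b\|$. With (8) we get $e\le\eta(e+\zeta)+\zeta+\zeta(1+e)$, so $e\le3\zeta$. The restriction of $f$ to $z'+V$ thus has slope at most $\|P_Vb\|+3\zeta$ at $y_2$.

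*Returning from the slice.* By induction, the output is within $\rho$ of a point $y\in B(z',3R'/\eta)=B(z',s/2)$ that has a subgradient $g\in\partial f(y)$ with
$$\|P_Vg\|^2\le\|P_Vb\|^2+\mu_{\dim V}^2+O(\eta).$$
Now (8) gives first $\|g-b\|=O(1)$, and then $\|P_{V^\perp}(g-b)\|=O(\eta)$. Hence
$$\|g\|^2\le\|b\|^2+\mu_{\dim V}^2+O(\eta)\le t^2+\mu_m^2+O(\eta).$$
The round fails with probability at most $5\gamma$, which completes the induction.

Run the algorithm with $\gamma/(5d)$ in place of $\gamma$, which preserves (5). Since $\mu_d\ge1/3$, the final slope of $\ell$ is at most $GT(\mu_d+O(\eta))$. By (5) and $\eta L\le\sqrt{LL_1}$, this is at most (3). ∎

### 6.3 Asymptotic Results

*Proof of Corollary 3.3.* The minimizer has sensitivity $2G/\alpha$. Put $\epsilon_0=\epsilon/(2+\log\kappa)$, and release the minimizer plus noise with density proportional to $\exp\{-\epsilon_0\alpha\|v\|/(2G)\}$. This is $\epsilon_0$-DP. By Markov's inequality, the noise has norm at most $R=4Gd/(\alpha\epsilon_0\gamma)$ with probability at least $1-\gamma/2$.

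Apply Theorem 3.2 around the released point, with budget $\epsilon-\epsilon_0$, failure probability $\gamma/2$, and $\rho=G/(\beta\epsilon)$. Then $\log(R/\rho)=\log\kappa+O(L_1)$. Moving a distance $\rho$ changes the gradient by at most $G/\epsilon$. ∎

*Proof of Theorem 3.4.* (a) Take $s=\lfloor(1-\delta)q\log\kappa/\epsilon\rfloor$. The ball $B(0,\delta sG/\alpha)\subset\mathbb R^q$ contains a $2h$-separated set of size $M\ge(\delta(\kappa-1)/2)^q$. Draw $x_1,\dots,x_p$ independently and uniformly from this set, and let $D$ contain $s$ copies of each $(j,x_j)$.

Replacing the $s$ records of block $j$ by $(j,0)$ makes the database independent of $x_j$. Group privacy therefore gives
$$P(\|\tilde\theta_j-x_j\|<h)\le e^{\epsilon s}/M\to0.$$
If $\|\tilde\theta_j-x_j\|\ge h$, block $j$ of the gradient has inner product at least $sG-\alpha\|x_j\|\ge(1-\delta)sG$ with the unit vector along $\tilde\theta_j-x_j$. So $\|\nabla\ell(\tilde\theta)\|\ge(1-\delta)sG\sqrt p$ with probability tending to one. By averaging, this holds for some fixed database. Finally, $q\sqrt p=\sqrt{dq}$.

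(b) Here constants may depend on all of the fixed parameters. Take $s=\lfloor4(1-\delta)q\sqrt p\log\kappa/\epsilon\rfloor$, and put every record at 0. Then $h=O(\log\kappa/\kappa)$. With $c=\epsilon/(4G)$, integrating over the unit ball shows that the normalizing constant is at least a constant times $e^{-csG\sqrt p}$.

Consider the region where exactly $i\ge1$ specified blocks have $\|\theta_j\|<h$. There, the Cauchy–Schwarz inequality gives
$$\|\nabla\ell(\theta)\|\ge sG\sqrt{p-i}+\frac\alpha{\sqrt p}\sum_{j:\|\theta_j\|\ge h}\|\theta_j\|.$$
Since $\sqrt p-\sqrt{p-i}\le i/\sqrt p$, the region has probability
$$O\big((h^qe^{csG/\sqrt p})^i\big)=O\big((\kappa^{-\delta}\log\kappa)^{qi}\big)\to0.$$
Outside these finitely many regions, $\|\nabla\ell\|\ge sG\sqrt p=(4(1-\delta)-o(1))\,Gd\log\kappa/\epsilon$. ∎
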